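# The critical learning rate of the softmax Multi Armed Bandit with vanishing L2 regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The softmax policy gradient for the Multi Armed Bandit is sensitive to its learning rate: with $k$ arms, a constant rate must in general be $O(1/k)$ to avoid polynomial regret. Aniţa and Turinici observed numerically that a vanishing L2 penalty compensates for a learning rate that is too large. We determine how far this compensation goes. For two sub-Gaussian arms, or any number of arms with a common symmetric sub-Gaussian noise, there is an explicit critical rate $\rho_c$ that depends only on the two best arms. With penalty coefficient $\gamma_t\sim c/t$, the expected regret is asymptotic to $\frac{k-1}{2k}c\log^2T$ for $\rho<\rho_c$, and equals $T^{1-\rho_c/\rho+o(1)}$ for $\rho\ge\rho_c$. No nonincreasing schedule has a smaller exponent. For Gaussian arms, $\rho_c$ is more than $k/2$ times any rate that avoids polynomial regret without the penalty.

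## 1 Introduction

Policy gradient methods are among the main tools of Reinforcement Learning, and the Multi Armed Bandit (MAB) is the simplest model in which their exploration can be studied. The standard procedure samples an arm from the softmax of a preference vector and updates that vector by stochastic gradient ascent (Sutton & Barto, 2018, Sect. 2.8).

Aniţa & Turinici (2026) add an L2 penalty whose coefficient $\gamma_t$ tends to zero. In their experiments, a learning rate ten times the best one makes the plain algorithm stall, while the penalized algorithm still performs well. This suggests a question: **how large a learning rate can a vanishing L2 penalty repair?**

We show that there is an exact limit, that it does not involve the number of arms, and that the schedule $\gamma_t\sim c/t$ attains it. Section 2 fixes the notation, Section 3 states the results and Section 4 evaluates them for Gaussian arms. Section 5 discusses their scope. The proofs are in the Appendix.

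### 1.1 Brief literature review

Without regularization, Mei et al. (2024) prove almost sure convergence to the best arm for every constant learning rate. The expected regret is more delicate, because rare trajectories can dominate it. Baudry et al. (2025) find a sharp threshold between logarithmic and polynomial regret for two arms, and show that with $k$ arms the learning rate must scale inversely with $k$.

Jia & Ouyang (2026) prove logarithmic regret for rates of that order. In the diffusion model with gap $\Delta$ and common variance $\sigma^2$, their condition is $\rho<2\Delta/(k\sigma^2)$. Lattimore (2026a,b) obtains finite-horizon bounds without the factor $1/k$, using rates of order $\Delta^2/\log T$ that vanish with the horizon. Cesani et al. (2026) study a log-barrier penalty, and their worst-case guarantee uses a rate that vanishes with the target accuracy.

For the L2 penalty, Aniţa & Turinici (2024) treat a large fixed coefficient and leave the best decay schedule open. Aniţa & Turinici (2026) treat $\gamma_t\searrow0$ and, for a constant rate $\rho$, give an $O(\sqrt\rho)$ bound on the regret of the averaged policy. We know of no earlier determination of the growth of the expected regret in this regime.

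We borrow several ideas. The zero-sum identity for the preferences and the resulting logarithmic bound on them appear in Lattimore (2026a,b). The regret decomposition in Appendix A.5 is that of Baudry et al. (2025). Exponential martingales are used as in Cramér–Lundberg ruin theory (Asmussen & Albrecher, 2010), and the view of rare transitions between stable states comes from Freidlin & Wentzell (2012).

## 2 The L2 regularized softmax bandit and its adjustment coefficients

There are $k\ge2$ arms. Arm $a$ gives independent rewards distributed as $R(a)$, with mean $q_a$. At time $t\ge0$ we draw $A_t$ from
$$\Pi_{H_t}(a)=\frac{e^{H_t(a)}}{\sum_be^{H_t(b)}},$$
observe its reward $R_t$, and set
$$H_{t+1}=(1-\rho\gamma_t)H_t+\rho u_t,\qquad u_t(a)=(R_t-\bar R_t)\big(\mathbf 1_{A_t=a}-\Pi_{H_t}(a)\big).\tag{1}$$
Here $\rho>0$ is constant, $\bar R_t=t^{-1}\sum_{j<t}R_j$ and $\bar R_0=0$. The history before the draw of $A_t$ is denoted $\mathcal F_t$.

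The vector $H_0$ is deterministic and arbitrary. Adding a constant to all its coordinates changes no policy, so we take $\sum_aH_0(a)=0$. Then $\sum_aH_t(a)=0$ for all $t$.

We assume throughout:

- **Hyp-diff:** $q_1>q_2>\dots>q_k$.
- **Hyp-subG:** for some $\sigma>0$, $\mathbb Ee^{\lambda(R(a)-q_a)}\le e^{\sigma^2\lambda^2/2}$ for all $a$ and $\lambda\in\mathbb R$.
- **Hyp$_\gamma$:** $\gamma_t\ge0$ is deterministic and nonincreasing, and $\rho\gamma_0\le1$.

Put $\Delta_b=q_1-q_b$ and $\Delta=\Delta_2$. The expected regret is
$$\mathrm{Reg}_T=\sum_{t<T}\mathbb E\,r_t,\qquad r_t=q_1-\langle q,\Pi_{H_t}\rangle .$$

For each $b\ne1$ define two adjustment coefficients in $(0,\infty]$:
$$\begin{aligned}\kappa_b^+&=\sup\{\kappa\ge0:\ \mathbb Ee^{\kappa(R(b)-q_1)}\le1\},\\ \kappa_b^-&=\sup\{\kappa\ge0:\ \mathbb Ee^{-\kappa(R(1)-q_1)}\le1+\kappa\Delta_b\}.\end{aligned}\tag{2}$$
Let $\kappa^\pm=\min_b\kappa_b^\pm$. Set $\kappa^\circ=\kappa^-$ if $k=2$, and $\kappa^\circ=\min\{\kappa^+,\kappa^-\}$ if $k\ge3$. Then
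$$\underline\rho:=\frac{\kappa^++\kappa^\circ}{2}\ \le\ \overline\rho:=\min_{b\ne1}\frac{\kappa_b^++\kappa_b^-}{2}.\tag{3}$$

Our bounds match under the following additional hypothesis.

- **Hyp-sym:** either $k=2$, or all the variables $R(a)-q_a$ have the same symmetric law.

Under Hyp-sym,
$$\underline\rho=\overline\rho=\rho_c:=\frac{\kappa_2^++\kappa_2^-}{2}.$$
This is immediate for $k=2$. For a common symmetric noise with moment generating function $\varphi$, the conditions in (2) read $\varphi(\kappa)\le e^{\kappa\Delta_b}$ and $\varphi(\kappa)\le1+\kappa\Delta_b$. Both coefficients are therefore smallest at $b=2$, and $\kappa_2^-\le\kappa_2^+$.

## 3 Theoretical regret results when $\gamma_t\searrow0$

### 3.1 Power schedules

In this subsection
$$\gamma_t\sim ct^{-\alpha},\qquad c>0,\quad0<\alpha\le1,$$
and $L_t=\log(1/\gamma_t)$. We first locate the preference vector.

**Lemma 3.1.** For every $N$, with probability $1-O(t^{-N})$,
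$$\min_aH_t(a)\ge-\frac{L_t}{k}-4L_t^{0.9}.$$

*Proof.* See Appendix A.2. ∎

Up to lower-order terms, $H_t$ thus lies in a simplex. At each vertex one arm has preference $\frac{k-1}{k}L_t$ and the others have $-\frac1kL_t$. The next result bounds excursions from the vertex of the best arm. Define
$$B_T=[T,T+\lceil1/\gamma_T\rceil],\qquad Y_T^*=\max_{t\in B_T}\Big\{\frac{k-1}{k}L_T-H_t(1)\Big\}.$$

**Proposition 3.2.** Let $0<\kappa'<\kappa^+$ and $0<\kappa''<\kappa^\circ$, and put $\Phi(y)=\kappa'\min\{y,\frac12\}+\kappa''(y-\frac12)_+$. For $0<y\le1$,
$$\mathbb P(Y_T^*\ge yL_T)\le\gamma_T^{\Phi(y)/\rho-o(1)}.$$

*Proof.* See Appendix A.4. ∎

**Theorem 3.3.**

1. If $\rho<\underline\rho$, then
$$\mathrm{Reg}_T\sim\frac{k-1}{k}\sum_{t<T}\gamma_t\log\frac1{\gamma_t}.\tag{4}$$
2. For every $\rho>0$,
$$T^{1-\alpha\min\{1,\overline\rho/\rho\}-o(1)}\le\mathrm{Reg}_T\le T^{1-\alpha\min\{1,\underline\rho/\rho\}+o(1)}.\tag{5}$$
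3. In particular, under Hyp-sym and with $\gamma_t\sim c/t$,
$$\mathrm{Reg}_T=\begin{cases}(1+o(1))\,\dfrac{k-1}{2k}\,c\log^2T,&\rho<\rho_c,\\[2mm] T^{1-\rho_c/\rho+o(1)},&\rho\ge\rho_c.\end{cases}$$

*Proof.* See Appendices A.5 and A.6. ∎

**Remark 3.4.** The critical rate does not depend on $c$, $\alpha$ or $H_0$, and adding worse arms with the same symmetric noise leaves it unchanged. Below it, the leading term (4) depends on neither the learning rate nor the reward laws.

### 3.2 Arbitrary schedules

The exponent in item 3 is the best one available.

**Theorem 3.5.** If $\rho>\overline\rho$, then every schedule satisfying Hyp$_\gamma$ has
$$\mathrm{Reg}_T\ge T^{1-\overline\rho/\rho-o(1)}.$$

*Proof.* See Appendix A.6. ∎

To measure the gain, we record the $1/k$ obstruction of Baudry et al. (2025) in a form that applies to (1), with its running baseline.

**Proposition 3.6.** If $\gamma_t\equiv0$ and $R(a)\sim\mathcal N(q_a,\sigma^2)$, then
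$$\mathrm{Reg}_T\ge T^{1-2\Delta/(k\sigma^2\rho)-o(1)}.$$

*Proof.* See Appendix A.7. ∎

**Remark 3.7.** Here is an informal explanation of the factor $k$. Without the penalty, the algorithm can fail by moving from the center of the simplex to a wrong vertex, which lowers $H(1)$ by $\frac1k\log T$. The penalty erases such early accidents. A failure at time $T$ must then start from the correct vertex, and $H(1)$ must fall by the full $\log T$. The first half of this fall, while arm 1 leads, costs $\kappa^+/\rho$ per unit in log-probability. The second half, while arm 1 trails, costs $\kappa^-/\rho$ per unit.

## 4 Illustration on Gaussian arms

For $R(a)\sim\mathcal N(q_a,\sigma^2)$ we have $\kappa^+=2\Delta/\sigma^2$, so
$$\rho_c=\frac{\Delta}{\sigma^2}+\frac{\kappa^-}{2},\qquad\text{where }\kappa^->0\text{ solves }e^{\sigma^2\kappa^2/2}=1+\kappa\Delta.\tag{6}$$
Hence $\Delta/\sigma^2<\rho_c<2\Delta/\sigma^2$, and $\rho_c\sim2\Delta/\sigma^2$ as $\Delta/\sigma\to0$. The ratio of $\rho_c$ to the unregularized limit $2\Delta/(k\sigma^2)$ always exceeds $k/2$, and it tends to $k$ for small gaps.

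For $k=10$, $\sigma=1$ and $\Delta=1/2$, these two rates are about $0.918$ and $0.1$. The theorems give the following regrets, with exponents rounded and $o(1)$ terms omitted.

| $\rho$ | No penalty | $\gamma_t\sim c/t$ |
|---|---|---|
| $0.5$ | at least $T^{0.80}$ | $0.45\,c\log^2T$ |
| $1$ | at least $T^{0.90}$ | $T^{0.08}$ |
| $2$ | at least $T^{0.95}$ | $T^{0.54}$ |

By (2), any $\sigma$-sub-Gaussian bandit with gap at least $\Delta$ has $\underline\rho$ at least as large as (6). So (6) is also the exact critical rate for that whole class, for every $k$ and without Hyp-sym.

## 5 Summary and discussion

A vanishing L2 penalty removes the number of arms from the critical learning rate. The price is a regret of order $\log^2T$ in place of $\log T$. Under Hyp-sym we obtain the regret exponent at every learning rate, and $\gamma_t\sim c/t$ minimizes it among the schedules satisfying Hyp$_\gamma$. This agrees with the ranking of schedules reported by Aniţa & Turinici (2026).

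The results are asymptotic for a fixed bandit and do not exclude long transients when $k$ is large. Without Hyp-sym the transition is located only between $\underline\rho$ and $\overline\rho$. Heavy-tailed rewards are not covered.

## A Appendix: proofs

### A.1 Conventions

Time intervals consist of integers. Write $\pi_t=\Pi_{H_t}$ and $m_t=1-\max_a\pi_t(a)$. The second largest entry of $\pi_t$ is at most $m_t$, and
$$\mathbb E[u_t(a)\mid\mathcal F_t]=\pi_t(a)(q_a-\langle q,\pi_t\rangle),\qquad\pi_t(1)(1-\pi_t(1))\le m_t.\tag{7}$$
Summing (1) gives
$$\rho\sum_{t<T}\mathbb E[\pi_t(1)r_t]=\mathbb EH_T(1)-H_0(1)+\rho\sum_{t<T}\gamma_t\,\mathbb EH_t(1).\tag{8}$$
Also $\mathbb E\|H_t\|^2=O(t^2)$, since $\mathbb E\|u_t\|^2$ is bounded.

If events $E_t\in\mathcal F_{t+1}$ have conditional probabilities $p_t$ given $\mathcal F_t$, then for $j\ge\mu>0$,
$$\mathbb P\Big(\sum\mathbf 1_{E_t}\ge j,\ \sum p_t\le\mu\Big)\le(e\mu/j)^j.\tag{9}$$
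This follows from the supermartingale $\exp\sum(\lambda\mathbf 1_{E_t}-(e^\lambda-1)p_t)$ with $e^\lambda=j/\mu$.

A *window* is an interval $W=[s,s+n]$ such that, for a fixed constant $K$,
$$K^{-1}\le\frac{n}{\min\{s,1/\gamma_s\}}\le K,\qquad n\ge s^{1/K}.$$
For a window we put
$$L=\log n,\qquad w=L^{0.9},\qquad v=L^{1/3},$$
$$Z_t(a)=H_t(a)+\frac Lk,\qquad Y_t=L-Z_t(1)=\sum_{a\ne1}Z_t(a).$$
Thus $\log(s+n)=O(L)$, and $\gamma_t\le K/n$ on $W$.

Limits are taken as $s\to\infty$, uniformly over windows with the same $K$. Constants may depend on all fixed parameters. An event holds *with overwhelming probability* (w.o.p.) if its probability is $1-O(n^{-N})$ for every $N$. We always take $0<\varepsilon<1/(5k)$.

### A.2 Confinement and proof of Lemma 3.1

Call arm $a$ *dormant* at time $t$ if $\pi_t(a)\le e^{-w}(m_t+1/n)$.

**Lemma A.1.** For any window, the following hold w.o.p.

(a) $|R_t|\le L^{0.6}$ for $t\le s+n$, and $|\bar R_t|\le q^\sharp:=1+\max_a|q_a|$ for $L^2\le t\le s+n$. On $W$, $\big|\bar R_t-q_1+t^{-1}\sum_{j<t}r_j\big|\le1/L$.

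(b) $\|H_t\|_\infty=O(L)$ for $t\le s+n$.

(c) $\sum_Wm_t\le L^3$ and $\sum_W\|u_t\|_\infty\le L^4$.

(d) For each $a$, $\rho\sum_W|u_t(a)|\mathbf 1\{a\text{ dormant at }t\}\le w$.

(e) $Z_t(a)\ge-3w$ for all $a$ and all $t\in W$.

Moreover, (e) holds with $v$ in place of $w$ with probability $1-o(1)$.

*Proof.* Item (a) follows from sub-Gaussian tail bounds, Azuma's inequality for the differences $R_j-\langle q,\pi_j\rangle$, and a union bound. For the other items we use two observations.

*Rare plays.* Let $E_t\in\mathcal F_t$ satisfy $\sum_{t\le s+n}\pi_t(a)\mathbf 1_{E_t}\le e^{-w/2}$ w.o.p. By (9), arm $a$ is w.o.p. played at most $L^{0.2}$ times while $E_t$ holds. Since $|u_t(a)|\le2L^{0.6}(\mathbf 1_{A_t=a}+\pi_t(a))$, we get $\rho\sum|u_t(a)|\mathbf 1_{E_t}\le w$ w.o.p.

*Barrier.* Let $\lambda,x>0$. Suppose that on $[t_0,t)$ we have $\rho|u_j(a)|\le x$ and $\rho\sum_j|u_j(a)|\mathbf 1\{H_j(a)\le-\lambda\}\le x$. Unroll (1) from the last time at which $H(a)>-\lambda$, or from $t_0$ if there is none. This gives
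$$H_t(a)\ge-\max\Big\{\lambda,\ |H_{t_0}(a)|\prod_{t_0\le j<t}(1-\rho\gamma_j)\Big\}-2x.\tag{10}$$

**Proof of (b).** The zero sum gives $\pi_t(a)\le e^{H_t(a)}$. Both observations therefore apply with $\lambda=2\log(s+n+1)$, $t_0=0$ and $x=w$. This bounds the coordinates from below, and the zero sum bounds them from above. The argument does not use the relation between $n$ and $\gamma_s$.

**Proof of (c).** Let $s'$ be the largest time with $\sum_{s'\le t<s}\rho\gamma_t\ge L$, or $0$ if there is none. Put $W'=[s',s+n]$. Monotonicity of $\gamma$ gives $|W'|=O(nL)$ and $\sum_{W'}\gamma_t=O(L)$.

The variable
$$\zeta_t=\langle q,u_t\rangle=(R_t-\bar R_t)(q_{A_t}-\langle q,\pi_t\rangle)$$
has conditional mean $V_t=\sum_{a<b}\pi_t(a)\pi_t(b)(q_a-q_b)^2$. Hyp-diff gives $m_t\le CV_t$. When $|\bar R_t|\le q^\sharp$ we have $\mathbb E[\zeta_t^2e^{|\zeta_t|}\mid\mathcal F_t]\le CV_t$, so for a small fixed $\theta>0$,
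$$\mathbb E[e^{-\theta\zeta_t}\mid\mathcal F_t]\le e^{-\theta V_t/2}.$$
By Markov's inequality, w.o.p. $\sum(V_t/2-\zeta_t)\le L^2$, where the sum is over $W'\cap[L^2,s+n)$. By (1) and (b), $\sum\zeta_t=O(L^2)$ over this interval. Hence $\sum_{W'}m_t=O(L^2)$.

By (9), an arm other than the current leader is w.o.p. played at most $L^3$ times in $W$. At those times $\|u_t\|_\infty\le2L^{0.6}$, and at all others $\|u_t\|_\infty\le2L^{0.6}m_t$. This proves (c).

**Proof of (d) and (e).** The sum of $\pi_t(a)$ over the times of $W'$ at which $a$ is dormant is $O(L^2e^{-w})$. The first observation gives (d), even on $W'$.

We claim that any arm with $H_t(a)\le-L/k-w$ is dormant. If the second largest coordinate is at least $H_t(a)+w$, then $\pi_t(a)\le e^{-w}m_t$. Otherwise all coordinates but the largest are below $-L/k$. The largest then exceeds $\frac{k-1}{k}L$, so $\pi_t(a)\le e^{-w}/n$.

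Apply (10) with $\lambda=L/k+w$, $x=w$ and $t_0=s'$. For $t\in W$, the term involving $H_{s'}$ is $O(1)$ by the choice of $s'$. This proves (e).

**The finer bound.** With probability $1-o(1)$ we have $|\bar R_t|\le L^{0.1}$ for all $t\le s+n$, by (a) and a union bound on the first $L^2$ rewards. Moreover,
$$\mathbb E[\|u_t\|_\infty^{15}\mid\mathcal F_t]\le C(1+|\bar R_t|)^{15}m_t.$$
So the conditional probability of $\rho\|u_t\|_\infty>v$ is at most $CL^{-7/2}m_t$. By (9), with probability $1-o(1)$ this never happens on $W'$.

Define dormancy with $v$ in place of $w$. With probability $1-o(1)$ no dormant arm is played in $W'$, and the sum in (d), taken over $W'$, is then $o(1)$. Apply (10) with $\lambda=L/k+v$ and $x=v$. ∎

Lemma 3.1 follows by taking $s=t$ and $n=\lceil1/\gamma_t\rceil$.

Let $G$ be the event on which (a)–(e) hold. On $G$ and within $W$, each coordinate changes by at most $w$ per step, $-O(w)\le Y_t\le L+O(w)$, and
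$$\frac{k}{k-1}Y_t-L\ \le\ \log\frac{1-\pi_t(1)}{\pi_t(1)}\ \le\ 2Y_t-L+O(w).\tag{11}$$
Indeed, $Y_t/(k-1)\le\max_{a\ne1}Z_t(a)\le Y_t+O(w)$.

Call $t\in W$ a *transit time* if $\varepsilon L\le Y_t\le(1-\varepsilon)L$. By (7) and (11), such a time has $m_t\ge n^{-1+\varepsilon}/4$. Items (b) and (c) then give:

**(T)** On $G$ there are at most $4L^3n^{1-\varepsilon}$ transit times, and the sum of $\rho\gamma_t\|H_t\|_\infty$ over them is $o(1)$.

### A.3 The cost of lowering the best preference

Conditioning on the arm played gives
$$\mathbb E[e^{-\kappa u_t(1)}\mid\mathcal F_t]=1+\pi_t(1)\sum_{b\ne1}\pi_t(b)\,\Psi_b(\kappa,\pi_t(1),\bar R_t),\tag{12}$$
where
$$\Psi_b(\kappa,p,x)=\frac{\mathbb Ee^{-\kappa(1-p)(R(1)-x)}-1}{1-p}+\frac{\mathbb Ee^{\kappa p(R(b)-x)}-1}{p}.$$
This function extends continuously to $p\in[0,1]$, with
$$\begin{aligned}\Psi_b(\kappa,1,q_1)&=\mathbb Ee^{\kappa(R(b)-q_1)}-1,\\ \Psi_b(\kappa,0,q_1)&=\mathbb Ee^{-\kappa(R(1)-q_1)}-1-\kappa\Delta_b.\end{aligned}\tag{13}$$
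Both expressions are convex in $\kappa$ and vanish at $0$ with slope $-\Delta_b$. They are therefore strictly negative on $(0,\kappa_b^+)$ and $(0,\kappa_b^-)$ respectively, and strictly positive beyond $\kappa_b^+$ and $\kappa_b^-$.

Call a time *$\kappa$-admissible* if (12) is at most $1$. Uniformly for $p\in[0,1]$ and $|x|\le q^\sharp$, we have $\Psi_b=-\kappa\Delta_b+O(\kappa^2)$. So there is $\kappa_0>0$, depending only on the bandit, such that every time with $|\bar R_t|\le q^\sharp$ is $\kappa_0$-admissible.

The *loss* of an interval $I$ is $\ell(I)=-\rho\sum_{t\in I}u_t(1)$.

**Lemma A.2.** Fix $x,\kappa_1,\dots,\kappa_J>0$. The probability that $W$ contains disjoint, possibly empty, intervals $I_1,\dots,I_J$, with every time of $I_j$ being $\kappa_j$-admissible and
$$\sum_j\kappa_j\ell(I_j)\ge\rho xL,$$
is at most $n^{-x+o(1)}$.

*Proof.* Let $\tau_0=s$. Let $\tau_{i+1}$ be the first $t$ with $\sum_{\tau_i\le j<t}|u_j(1)|\ge1$, capped at $s+n+1$. On $G$, these stopping times reach the cap after at most $L^4+1$ steps.

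Write each $I_j$ as a half-open interval, round both endpoints up to the next $\tau_i$, and keep only its $\kappa_j$-admissible times. The resulting sets are disjoint, and on $G$ the weighted loss changes by $O(w)$.

For each fixed choice of the $2J$ indices, the weight attached to time $t$ is $\mathcal F_t$-measurable. The exponential of $\rho^{-1}$ times the weighted loss thus has mean at most $1$. Markov's inequality and a union bound over $O(L^{8J})$ choices finish the proof. ∎

Call an interval *quiet* if all its subintervals have loss at most $\varepsilon L$.

**Lemma A.3.** On $G$, for large $s$, let $[t_0,t)$ be quiet with $t_0,t\in W$. Then $Y_t\le3\varepsilon L$ in each of these cases:

1. $H_{t_0}(1)\ge-L/(2k)$ and $t-t_0\ge n^{1-\varepsilon/2}$;
2. $\sum_{t_0\le j<t}\rho\gamma_j\ge5k$.

*Proof.* By (T), $Y$ increases by at most $\varepsilon L+o(1)$ over any run of transit times in a quiet interval.

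In case 1, $Y_{t_0}\le(1-\frac1{2k})L$, so $Y$ stays below $(1-\varepsilon)L$. Since there are fewer than $t-t_0$ transit times, $Y$ falls below $\varepsilon L$ before $t$. From then on it is at most $2\varepsilon L+O(w)$.

In case 2, let $t_1$ be the first time with $\sum_{t_0\le j<t_1}\rho\gamma_j\ge4k$. If $H_j(1)<-L/(2k)$ throughout $[t_0,t_1)$, then (1) gives $H_{t_1}(1)-H_{t_0}(1)\ge(2-\varepsilon)L$. This is impossible, because the range of $H(1)$ has length at most $L+O(w)$. So case 1 applies from some time before $t_1$, since $\gamma_j\le K/n$ forces $t-t_1$ to be of order $n$. ∎

### A.4 Proof of Proposition 3.2

We first find a recent time at which both the policy and the baseline are nearly correct.

**Lemma A.4.** Let $\gamma_t\sim ct^{-\alpha}$, and fix $N,\varepsilon,\delta>0$. There is a window $W\supset B_T$ such that, with probability $1-O(n^{-N})$, some $t_0\in W$ with $t_0\le T$ satisfies
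$$Y_{t_0}\le3\varepsilon L,\qquad\frac1{t_0}\sum_{j<t_0}r_j\le\frac\delta2.$$

*Proof.* Cut time into consecutive minimal *cells* on which $\sum\rho\gamma_t\ge5k$. Inside a window, call a cell *good* if its union with the preceding cell is quiet, and *bad* otherwise. On $G$, Lemma A.3 and (11) give $Y_t\le3\varepsilon L$ and $r_t=o(1)$ throughout a good cell.

Any $2J$ bad cells provide $J$ disjoint intervals of loss greater than $\varepsilon L$. By Lemma A.2 this has probability at most $n^{-J\kappa_0\varepsilon/\rho+o(1)}$, and the exponent does not depend on $K$. Fix $J$ large, then $M$ large. Let $W$ be the smallest interval containing $B_T$ and the last $2JM+1$ complete cells before $T$. It is a window, with $n\asymp1/\gamma_T$. With the required probability, $M$ consecutive cells among these are good. Let $t_0$ be the last time in them.

If $\alpha=1$, the ratio of consecutive cell endpoints tends to $e^{5k/(\rho c)}$. The average regret before $t_0$ is then at most $\Delta_ke^{-5kM/(\rho c)}+o(1)$.

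If $\alpha<1$, then $t_0\sim T$ and consecutive cells have asymptotically equal lengths. Cover $[\sqrt T,T]$ by consecutive groups of $2JM$ cells. Each group, with the cell before it, is a window of length at least $T^{\alpha/3}$. For $J$ large, a union bound shows that with probability $1-O(T^{-N})$ every group satisfies its event $G$ and has fewer than $2J$ bad cells. The average regret before $t_0$ is then at most $\Delta_k/M+o(1)$. ∎

We turn to the proposition. Use this window, with $N>\Phi(1)/\rho$. Since $L=L_T+O(1)$ and $\Phi$ is continuous, it suffices to bound the probability that $Y_t\ge yL$ for some $t\in B_T$, where $y<1$. Take $\varepsilon$ small compared with $y$ and $1-y$.

By (12)–(13), we can choose $\delta>0$ so that a time with $|\bar R_t-q_1|\le\delta$ is

- $\kappa'$-admissible if $\pi_t(1)\ge1-\delta$;
- $\kappa''$-admissible if $\pi_t(1)\le\delta$;
- for $k\ge3$, also $\kappa''$-admissible if $\pi_t(1)\ge1-\delta$.

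Work on $G$ and on the event of Lemma A.4. Let $\tau\in W$ be the first time after $t_0$ with $Y_\tau\ge yL$. Every time in $[t_0,\tau]$ is a transit time or has $r_t=o(1)$. By (T) and (a), $|\bar R_t-q_1|\le\delta$ throughout $[t_0,\tau]$.

For $3\varepsilon L\le z<z'\le yL$, define the *passage* $P(z,z')=[t_1,t_2)$ as follows: $t_1-1$ is the last time before $\tau$ with $Y\le z$, and $t_2$ is the first time from $t_1$ on with $Y\ge z'$. On a passage $z<Y<z'$, and by (T) its loss is at least $z'-z-2w$. Passages for non-overlapping ranges of levels are disjoint.

By (11), the passage
$$P\big(3\varepsilon L,\ \min\{y,\tfrac12-\varepsilon\}L\big)$$
is $\kappa'$-admissible. If $y\le\frac12$, it is the only interval we need. If $y>\frac12$ and $k=2$, we add $P((\frac12+\varepsilon)L,yL)$, which is $\kappa''$-admissible by (11).

It remains to treat $y>\frac12$ and $k\ge3$. Call $t$ *contested* if $\delta<\pi_t(1)<1-\delta$. Contested times need not be admissible, so we show that they account for little of the fall.

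**Claim.** For each $z\in[L/2,(y-\varepsilon)L]$ there is $h\in[\varepsilon^{2k}L,\varepsilon L]$ such that $P(z,z+h)$ contains an interval with no contested time and with loss at least $(1-5\varepsilon)h$.

If $P(z,z+\varepsilon^{2k}L)$ has no contested time, take $h=\varepsilon^{2k}L$. Otherwise let $t^*$ be a contested time in it, and put $x=H_{t^*}(1)$.

The $k$ intervals $(\varepsilon h,2h]$, for $h=\varepsilon^{2i-1}L$ and $1\le i\le k$, are disjoint. Choose $h$ so that its interval contains none of the $k-1$ numbers $x-H_{t^*}(a)$, $a\ne1$. Let
$$S=\{a:\ H_{t^*}(a)\ge x-\varepsilon h\}.$$
This set contains arm 1 and, because $t^*$ is contested, at least one other arm. The arms outside $S$ are below $x-2h$ at time $t^*$. Since $z<Y_{t^*}<z+\varepsilon h$, every $t\ge t^*$ in $P(z,z+h)$ satisfies
$$x-h<H_t(1)<x+\varepsilon h.$$

Take such a $t$, and suppose that the arms outside $S$ were dormant on $[t^*,t)$. By (d) and (T), each has moved by at most $2w$. The sum of the coordinates in $S$ has therefore changed by $O(w)$, which gives
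$$\max_{a\in S\setminus\{1\}}H_t(a)\ge x-2\varepsilon h-O(w)\ge x-3\varepsilon h.$$
So two coordinates are at least $x-h$, while those outside $S$ are at most $x-2h+2w$. The latter arms are thus dormant at time $t$ as well. By induction, the last display holds on the whole passage from $t^*$ on.

At a contested time, $H_t(1)$ is within $O(1)$ of the largest coordinate. Hence contested times from $t^*$ on have $Y_t\le z+4\varepsilon h+O(1)$. The part of the passage after its last contested time proves the claim.

Apply the claim repeatedly, starting from $z=L/2$ and replacing $z$ by $z+h$. We obtain at most $\varepsilon^{-2k}$ disjoint $\kappa''$-admissible intervals with total loss at least $(1-5\varepsilon)(y-\frac12-\varepsilon)L$.

In every case we have found a bounded number of disjoint admissible intervals with weighted loss at least $(\Phi(y)-O(\varepsilon))L$. Apply Lemma A.2 and let $\varepsilon\to0$. ∎

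### A.5 Proof of Theorem 3.3: upper bound and equivalent

Use the window $B_T$, so that $n=\lceil1/\gamma_T\rceil$. On $G$, (7), (c) and (11) give
$$\sum_{B_T}r_t\le\Delta_k\sum_{B_T}\frac{m_t}{\pi_t(1)}\le\exp\{(2Y_T^*-L)_++O(w)\},\tag{14}$$
and $Y_T^*\le L+O(w)$. Split the range of $Y_T^*/L$ with an arbitrarily fine fixed mesh and apply Proposition 3.2:
$$\mathbb E\sum_{B_T}r_t\le n^{o(1)}\max\Big\{1,\ \max_{1/2\le y\le1}n^{2y-1-\Phi(y)/\rho}\Big\}=n^{(1-\Phi(1)/\rho)_++o(1)}.$$
The equality holds because the exponent is affine in $y$ and negative at $y=\frac12$. Let $\Phi(1)\uparrow\underline\rho$ and sum over consecutive blocks. This proves the upper bound in (5).

Now let $\rho<\underline\rho$, and choose $\kappa',\kappa''$ with $\Phi(1)>\rho$. Decompose
$$r_t=\pi_t(1)r_t+(1-\pi_t(1))r_t.$$
By the preceding calculation, the event $\{Y_T^*\ge L/4\}$ contributes $o(1)$ to $\mathbb E\sum_{B_T}r_t$. On its complement within $G$, (11) gives $1-\pi_t(1)\le n^{-1/3}$, and (14) is $n^{o(1)}$. The second term therefore contributes $o(1)$ per block, and $O(\sum_{t<T}\gamma_t)$ in total. This is negligible in (4).

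For the first term, Lemma 3.1 and Proposition 3.2 show that $H_t(1)/L_t\to\frac{k-1}{k}$ in probability. By (b) and $\mathbb E\|H_t\|^2=O(t^2)$, the expectations converge too. Substituting in (8) gives (4), because $\mathbb EH_T(1)=O(\log T)$ is negligible. ∎

### A.6 Proof of the lower bounds in Theorems 3.3 and 3.5

Every schedule satisfies
$$\sum_{t<T}\gamma_t\le C(1+\mathrm{Reg}_T)\log T.\tag{15}$$
Indeed, if $H_t(1)\le1$ then another coordinate is at least $-1$, so $r_t\ge\Delta/(1+e^2)$. The proof of (b), with $s=n=T$, then gives
$$\mathbb EH_t(1)\ge1-C\log T\cdot\mathbb Er_t-O(T^{-2})\qquad(t\le T).$$
Inserting this in (8) proves (15).

**Lemma A.5.** Suppose $\beta:=\overline\rho/\rho<1$. For windows with $\mathrm{Reg}_{s+n}\le s/L$,
$$\mathbb E\sum_Wr_t\ge n^{1-\beta-o(1)}.$$

*Proof.* We may assume $\mathbb E\sum_Wr_t\le n^{1-\beta}$. Let $b$ attain the minimum in (3), and fix $\kappa'>\kappa_b^+$ and $\kappa''>\kappa_b^-$.

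Since $\kappa_b^+<\infty$, there is $d>0$ with $\mathbb P(2d\le R(b)-q_1\le1/d)>0$. Call a play of $b$ with such a reward *lucky*. By (13), choose $\delta\in(0,d]$ and $\eta>0$ such that, for $|x-q_1|\le\delta$,
$$\Psi_b(\kappa',p,x)\ge\eta\ \text{ if }p\ge1-\delta,\qquad\Psi_b(\kappa'',p,x)\ge\eta\ \text{ if }p\le\delta.$$

**Step 1: start near the correct vertex.** By Lemma A.1 and Markov's inequality, the following hold with probability $1-o(1)$. Throughout $W$, $|\bar R_t-q_1|\le\delta/2$ and $Z_t(a)\ge-3v$. At all but $o(n)$ times of $W$, $\pi_t(1)\ge\frac12$ and $m_t\le L^4/n$, so that $Y_t\le O(\log L)$ by (11).

Averaging over time gives a deterministic $t_1\in[s,s+n/4]$ such that, with probability at least $\frac12$,
$$|\bar R_{t_1}-q_1|\le\delta/2,\qquad|Z_{t_1}(a)|\le3kv\quad(a\ne1).$$

**Step 2: give $b$ a head start.** Let $j=\lceil16k^2v/(\rho d)\rceil$ and $n_0=\lceil ne^{-C_1v}\rceil$. Consider the next $j$ stretches of length $n_0$. Require that each contain exactly one lucky play, and that all other plays be of arm 1 with $|R_t|\le L$.

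The lucky plays move $H$ by $O(v)$ in total. As long as all other effects total at most $1$ and $|\bar R_t-q_1|\le\delta$, we have
$$e^{-C_2v}/n\le\pi_t(b)\le1-\pi_t(1)\le e^{C_2v}/n,$$
with $C_2$ independent of $C_1$. Take $C_1=C_2+1$. The plays of arm 1 and the penalty then move $H$ by $O(jn_0Le^{C_2v}/n)=o(1)$, and the baseline moves by $o(1)$. By induction the two conditions persist. Each lucky play raises $H(b)$ by at least $\rho d/2$.

There are $n_0^j$ placements of the lucky plays. Each has probability at least $\frac12(c_1e^{-C_2v}/n)^j$, with $c_1>0$. The total is $e^{-O(v^2)}=n^{-o(1)}$. Thus, at $t_2=t_1+jn_0$, there is an event $\Omega_2\in\mathcal F_{t_2}$ of probability $n^{-o(1)}$ on which
$$Z_{t_2}(b)\ge5k^2v,\qquad|Z_{t_2}(a)|\le3kv+1\quad(a\ne1,b),$$
$Y_{t_2}=O(v)$, and $|\bar R_{t_2}-q_1|\le\delta/2+o(1)$.

**Step 3: the other arms stay in place.** Work on $\Omega_2$. Call $t\ge t_2$ *regular* if $t\le s+n/2$, $|\bar R_t-q_1|\le\delta$, and
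$$|H_t(a)-H_{t_2}(a)|\le1\quad(a\ne1,b),\qquad\sum_{t_2\le i<t}\rho\gamma_i\|H_i\|_\infty\le\tfrac14.$$
Call $t$ *in range* if $Y_{t_2}-1\le Y_t\le(1-\varepsilon)L$.

At a regular time in range, both $Z_t(1)$ and $Z_t(b)$ exceed every other coordinate by at least $2v$, and they differ by at most $L-2v$. Hence
$$\sum_{a\ne1,b}\pi_t(a)\le e^{-v}\pi_t(1)\pi_t(b),\qquad m_t\ge e^v/n.\tag{16}$$

Suppose that all times in $[t_2,t)$ are regular and in range, and that only arms $1$ and $b$ are played. Then $t$ is regular on $G$. Indeed, (c) and (16) give $t-t_2\le nL^3e^{-v}$. The change of the baseline and the total effect of the penalty are therefore $o(1)$. The other arms move by $O(L^{3.6}e^{-v})+o(1)=o(1)$.

Put $y_0=\frac12\big(L+\sum_{a\ne1,b}Z_{t_2}(a)\big)=L/2+O(v)$. At regular times,
$$Z_t(b)-Z_t(1)=2(Y_t-y_0)+O(1).$$
So there are constants $D,c_2>0$ such that, at regular times in range:

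- $\pi_t(1)\ge1-\delta$ if $Y_t\le y_0-D$;
- $\pi_t(1)\le\delta$ if $Y_t\ge y_0+D$;
- $\pi_t(1),\pi_t(b)\ge c_2$ if $|Y_t-y_0|\le D+1$.

**Step 4: cross to the wrong vertex.** For the first half of the crossing, define
$$M_t=\exp\Big(-\kappa'\sum_{t_2\le i<t}u_i(1)\Big)\,\mathbf 1\{A_i\in\{1,b\}\text{ for }t_2\le i<t\}.$$
Let $\tau$ be the first time at which $Y_t>y_0-D$, or $Y_t<Y_{t_2}-1$, or $M_t=0$, or $t$ is not regular. This stopping time is bounded. For $t<\tau$, (12) and (16) give
$$\mathbb E[M_{t+1}\mid\mathcal F_t]\ge M_t\big[1+\pi_t(1)\pi_t(b)(\eta-O(e^{-v}))\big]\ge M_t.$$
Therefore $\mathbb P(\Omega_2)\le\mathbb E[M_\tau;\Omega_2]$.

Let $\Omega_3\subset\Omega_2$ be the event that $\tau$ is regular, $M_\tau\ne0$ and $y_0-D<Y_\tau\le y_0+w$. On $\Omega_3$ we have $M_\tau\le n^{\kappa'/(2\rho)+o(1)}$. On the rest of $G\cap\Omega_2$, Step 3 shows that either $M_\tau=0$, or $\tau$ is regular with $Y_\tau<Y_{t_2}-1$. In both cases $M_\tau\le e^{-\kappa'/(2\rho)}$.

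Before $\tau$ we have $M_t\le n^{O(1)}$, and each next factor has bounded conditional second moment. So $\mathbb E[M_\tau^2;\Omega_2]\le n^{O(1)}$. By Cauchy–Schwarz, $G^c$ contributes $O(n^{-N})$ for every $N$. It follows that
$$\mathbb P(\Omega_3)\ge n^{-\kappa'/(2\rho)-o(1)}.$$

Next require consecutive lucky plays until $Y_t\ge y_0+D+1$. At regular times each has probability bounded below, and each raises $Y$ by at least $\rho dc_2-o(1)$. Only $O(1)$ plays are needed, and regularity persists on $G$. This costs a constant factor in probability.

For the second half, restart the submartingale argument from that stopping time, with $\kappa''$ in place of $\kappa'$. The upper exit level is now $(1-\varepsilon)L$, and the lower one is the starting value of $Y$ minus $1$. Before the exit we have $\pi_t(1)\le\delta$, so the same estimates apply. Altogether, with probability at least
$$n^{-(\kappa'+\kappa'')/(2\rho)-o(1)},$$
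we reach a regular stopping time at which $(1-\varepsilon)L<Y\le(1-\varepsilon)L+w$.

**Step 5: stay there.** At that time $1-\pi(b)\le n^{-1+3\varepsilon}$. While only $b$ is played, with $|R_t|\le L$, and $H$ has moved by at most $1$, each step moves $H$ by $O(Ln^{-1+3\varepsilon})$. With conditional probability $1-o(1)$, this continues for $\lfloor n^{1-4\varepsilon}\rfloor$ steps. Each of them lies in $W$ and has $r_t\ge\Delta/2$. Hence
$$\mathbb E\sum_Wr_t\ge n^{1-4\varepsilon-(\kappa'+\kappa'')/(2\rho)-o(1)}.$$
Let $\varepsilon\to0$, $\kappa'\downarrow\kappa_b^+$ and $\kappa''\downarrow\kappa_b^-$. ∎

**End of the proofs.** For $\rho\le\overline\rho$, the lower bound in (5) follows from (15) when $\alpha<1$, and from $\mathrm{Reg}_T\ge r_0>0$ when $\alpha=1$.

Let $\rho>\overline\rho$, and put $\alpha=1$ in the case of Theorem 3.5. We need only consider those $T$ for which $\mathrm{Reg}_T\le T^{1-\alpha\beta}$. For large such $T$, (15) and monotonicity give $\gamma_s\le T^{-\alpha\beta/2}$ for $s\ge T/2$.

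Cover $[T/2,3T/4]$ by consecutive intervals $[s,s+n]$ with $n=\lfloor\min\{T/8,1/\gamma_s\}\rfloor$. These are windows with a common $K$. They end before $T$, satisfy the hypothesis of Lemma A.5, and have $n=O(T^\alpha)$. Each contributes at least $nT^{-\alpha\beta-o(1)}$ to the regret, so
$$\mathrm{Reg}_T\ge T^{1-\alpha\beta-o(1)}.$$
This proves Theorem 3.5 and completes (5). Item 3 of Theorem 3.3 follows from (4) and (5). ∎

### A.7 Proof of Proposition 3.6

We use a change of measure in the manner of Lai & Robbins (1985). Let $\mathbb Q$ be the law obtained by replacing the mean of arm 1 with $q_2-\Delta'$, where $\Delta'>0$ keeps the means distinct. Under $\mathbb Q$, Lemmas A.1–A.3 apply with arm 2 as the best arm. The following statements hold $\mathbb Q$-almost surely.

Eventually $|\bar R_t|\le q^\sharp$. The nonnegative supermartingale
$$\exp\Big(-\kappa_0\sum_{j<t}u_j(2)\mathbf 1\{|\bar R_j|\le q^\sharp\}\Big)$$
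is bounded, so $\inf_tH_t(2)>-\infty$.

Fix $\varepsilon$. By Lemma A.2 and Borel–Cantelli, all but finitely many of the windows $[2^i,2^{i+2}]$ are quiet and satisfy $G$. Apply case 1 of Lemma A.3 with $t_0=2^i$ and $t\in[2^{i+1},2^{i+2}]$, use (e), and let $\varepsilon\to0$. This gives
$$H_t(a)\sim-\frac1k\log t\quad(a\ne2),\qquad\pi_t(2)\to1.$$

Put $S_T=\sum_{t<T}\pi_t(1)$. The conditional mean of $u_t(1)$ is $-(\Delta'+o(1))\pi_t(1)$, and its conditional variance is $O(\pi_t(1))$. Since $H_T(1)$ diverges, $S_T\to\infty$. The martingale strong law then gives $H_T(1)\sim-\rho\Delta'S_T$, and likewise
$$\log\frac{d\mathbb Q}{d\mathbb P}\Big|_{\mathcal F_T}\sim\frac{(\Delta+\Delta')^2}{2\sigma^2}S_T\sim\chi\log T,\qquad\chi=\frac{(\Delta+\Delta')^2}{2\sigma^2k\rho\Delta'}.$$

The event $\{\sum_{t<T}\pi_t(2)\ge T/2\}$ has $\mathbb Q$-probability tending to $1$. It therefore has $\mathbb P$-probability at least $T^{-\chi-o(1)}$, and on it $\sum_{t<T}r_t\ge\Delta T/2$. Letting $\Delta'\to\Delta$ gives $\chi\to2\Delta/(k\sigma^2\rho)$, which proves the proposition. ∎
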